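# A SHARP $N^{-3/2}$ LOWER BOUND FOR INERTIAL PROXIMAL LINEAR METHODS ON CONVEX DC COMPOSITE PROBLEMS WITH A SMOOTH CONCAVE PART

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertia can accelerate the proximal linear methods for DC composite minimization when the objective is convex and its concave component is smooth. Inertia here means extrapolation along past displacements with nonnegative weights of sum at most one. When the composition is on the convex component, the best worst-case error after $N$ steps is of order exactly $N^{-3/2}$. Given $N$ and any positive lower bound on the step sizes, a single instance forces this error for every choice of the parameters. For one-step inertia with step sizes of the usual order, a three-dimensional instance forces an error of order $1/N$. With unrestricted weights, the order $N^{-2}$ is reached up to a factor $(\log\log N)^2$. When the composition is on the concave component, the order $N^{-3/2}$ is again exact for deterministic parameter rules with step sizes in the usual range.

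**Keywords.** Composite functions; DC functions; Inertial method; Lower bound; Proximal linearized algorithm.

**2020 Mathematics Subject Classification.** 49M37, 65K10, 90C25, 90C60.

## 1. Introduction and Preliminaries

We consider the DC composite problems

$$\min_{x\in\mathbb R^d} f(x):=g(c(x))-h(x) \tag{1.1}$$

and

$$\min_{x\in\mathbb R^d} f(x):=g(x)-h(c(x)), \tag{1.2}$$

where $g$ and $h$ are proper closed convex functions and $c$ is a smooth map. In this paper $h$ is differentiable. Linearizing at a point $y$ gives, respectively, the convex models

$$m_y(x):=g\big(c(y)+\nabla c(y)(x-y)\big)-h(y)-\langle\nabla h(y),x-y\rangle, \tag{1.3}$$

$$m_y(x):=g(x)-h(c(y))-\langle\nabla (h\circ c)(y),x-y\rangle. \tag{1.4}$$

In both cases, the proximal linear (P-L) step is

$$S_\lambda(y):=\arg\min_{x\in\mathbb R^d}\Big(m_y(x)+\frac1{2\lambda}\|x-y\|^2\Big).$$

Moudafi [1] studied the iterations $x_{k+1}=S_{\lambda_k}(x_k)$, also for nonsmooth $h$, as extensions of the methods in [2, 3]. He proved descent and criticality of cluster points for small step sizes bounded away from zero. Convergence of the whole sequence for a related method is treated in [4]. In [1, Remark 3.2], inertia is proposed as a next step, on the ground that it accelerates prox-linear methods automatically. Inertial methods for DC programs appear, for instance, in [5, 6].

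The closest earlier result is that of Drusvyatskiy and Paquette [7, Section 8]. They extend the accelerated methods of [8, 9] to compositions of convex functions with smooth maps, and obtain the rate $O(N^{-2})$ in value when the models are minorants of $f$. Convexity of $f$ does not imply this property. For a convex $f$ without it, their stationarity estimate is of the same order as for an unaccelerated method.

Our aim is to find what inertia achieves under convexity of $f$ alone. Given $x_0\in\operatorname{dom}f$, we consider

$$\begin{cases} y_k=x_k+\sum_{j<k}\theta_{kj}(x_{j+1}-x_j);\\ x_{k+1}=S_{\lambda_k}(y_k).\end{cases} \tag{1.5}$$

A sequence generated by (1.5) is called an *inertial run* if

$$\theta_{kj}\ge0\quad\text{and}\quad\sum_{j<k}\theta_{kj}\le1. \tag{1.6}$$

It is a *one-step* inertial run if moreover $\theta_{kj}=0$ for $j<k-1$. Inertial runs cover Nesterov's extrapolation, its restarted versions, and multi-step inertia in the spirit of [10]. They also cover [7, Algorithm 8] when the additive convex term of that paper is absent.

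**Definition 1.1.** Let $\mu,R>0$. An *instance* consists of $g,h,c$ and $x_0$ such that $f$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $f^*=f(x^*)$.

(i) $\mathcal P_1(\mu,R)$ is the class of instances of (1.1) in which $g$, $\nabla c$ and $\nabla h$ are Lipschitz, with constants $L$, $\beta$ and $L_h$ such that $L\beta+L_h\le\mu$.

(ii) $\mathcal P_2(\mu,R)$ is the class of instances of (1.2) in which $h$, $\nabla c$ and $\nabla(h\circ c)$ are Lipschitz, with constants $L$, $\beta$ and $\mu$ such that $L\beta\le\mu$.

Norms are Euclidean, and Jacobians carry the operator norm. For $\mathcal P_1(\mu,R)$ we prove the following bounds on the error after $N$ steps, in units of $\mu R^2$.

| Weights | Step sizes | Error | Theorem |
|---|---|---|---|
| any satisfying (1.6) | $\lambda_k\mu\ge\tau$, with $\tau>0$ arbitrary | $\ge N^{-3/2}/1400$ on one instance | 2.1 |
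| Nesterov's | $\lambda_k\mu=1/(5\sqrt N)$ | $\le14N^{-3/2}$ on all instances | 2.2 |
| any one-step inertial | $\tau\le\lambda_k\mu\le2$, with $0<\tau\le1$ | $\Omega(\tau^2/N)$ on one instance | 2.3 |
| suitable real weights | suitable | $O((\log\log N)^2/N^2)$ on all instances | 2.4 |

The hard instances depend on $N$ and $\tau$, but not on the parameters of the run. These parameters may therefore be adaptive, random, or chosen with full knowledge of the instance. Theorem 3.1 gives a lower bound of order $N^{-3/2}$ for $\mathcal P_2(\mu,R)$, for deterministic rules with $\lambda_k\mu\le2$.

Acceleration is known to be sensitive to relative errors in the gradient; see the upper bounds in [11] and the lower bounds in [12]. Accelerated Gauss–Newton methods with inexact linearizations are studied in [13]. In our setting, all derivatives and subproblems are computed exactly, and the method controls the error of the model through $\lambda_k$. To our knowledge, neither the lower bounds above nor the exponent $3/2$ have appeared before.

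Two facts will be used repeatedly. First, Taylor's formula gives, in both classes,

$$|f(x)-m_y(x)|\le\frac\mu2\|x-y\|^2\qquad\forall x\in\operatorname{dom}f,\ \forall y\in\mathbb R^d. \tag{1.7}$$

Second, rescaling the data so that $f$ becomes $qf(\cdot/r)$, with $q,r>0$, changes $(\mu,R,x_k,\lambda_k)$ into $(q\mu/r^2,\,rR,\,rx_k,\,r^2\lambda_k/q)$. This preserves $\lambda_k\mu$ and $(f(x_k)-f^*)/(\mu R^2)$. It is thus enough to prove each lower bound for one convenient pair $(\mu,R)$.

## 2. Inertial P-L Method for Problem (1.1)

All the examples of this section have $h=0$. We identify $\mathbb C$ with $\mathbb R^2$ and set

$$\psi(t):=\sqrt{1+t^2}-1,\qquad\text{so that}\qquad\psi'(t)=\frac{t}{\sqrt{1+t^2}}.$$

The first lemma changes the models without changing the objective. It winds a function around a circle, a device borrowed from Nash's construction of isometric embeddings [14].

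**Lemma 2.1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and Lipschitz. Let $W:\mathbb R^d\to\mathbb C^q$ have a $\beta$-Lipschitz Jacobian and satisfy $|W_j|\le1$ for all $j$. Then $F=g\circ c$, where $g$ is convex and $\sqrt2$-Lipschitz, $\nabla c$ is $\beta$-Lipschitz, and the following holds. If $W_j=\exp(\mathrm i\xi_j)$ near $y$ for real $C^1$ functions $\xi_1,\dots,\xi_q$, then*

$$m_y(x)=F(x)+\psi\Big(\max_j|\langle\nabla\xi_j(y),x-y\rangle|\Big). \tag{2.1}$$

*Proof.* Let $M>0$ be a Lipschitz constant of $F$, and take

$$c(x)=(Mx,W(x)),\qquad g(p,w)=F(p/M)+\max_j(|w_j|-1)_+.$$

Then $g\circ c=F$. Each term of $g$ is convex and $1$-Lipschitz in its own variable, so $g$ is $\sqrt2$-Lipschitz. The linearization of $W_j$ at $y$ is $W_j(y)(1+\mathrm i\langle\nabla\xi_j(y),x-y\rangle)$, which gives (2.1). □

The constants in Lemma 2.1 do not depend on $M$, so $F$ may contain an exact penalty of any size.

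For the main example, put

$$d=12N,\quad b=(1,2,\dots,d),\quad \mathbf 1=(1,\dots,1),\quad e=\mathbf 1/\sqrt d,\quad B=\{x\in\mathbb R^d:x\le b\}.$$

Coordinates are written as superscripts. Inequalities, minima and positive parts of vectors are taken coordinatewise. Since $d\ge12$, we have $\|b\|^2\le\frac25d^3$.

The iterates will travel from $0$ towards $b$, meeting the faces of $B$ one after another. A fast extrapolation must cross a face. The next lemma shows that the run is slow if each such crossing cancels the gain of the step that follows.

**Lemma 2.2.** *Let $x_0=0$, let $y_k$ be given by the first line of (1.5) with weights satisfying (1.6), and suppose that*

$$x_{k+1}=\min\{y_k+s_k\mathbf 1,\,b\}\quad\text{with } s_k\ge0,\qquad 0\le k<N. \tag{2.2}$$

*Put $t_k=x_k^d$ and $\ell_k=y_k^d-x_k^d$.*

*(i) The sequence $(t_k)$ is nondecreasing, $x_k=\min\{t_k\mathbf 1,b\}$, and $0\le y_k-x_k\le\ell_k\mathbf 1$. If $\ell_k\ge2$, then $y_k^i\ge i+1$ for some $i$.*

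*(ii) Suppose also that $\langle e,x_{k+1}-y_k\rangle\le1$ for all $k<N$, and that $\langle e,x_{k+1}-y_k\rangle\le0$ whenever $\ell_k\ge2$. Then $\langle e,b-x_k\rangle\ge d^{3/2}/4$ for all $k\le N$.*

*Proof.* (i) Assume that $0=t_0\le\dots\le t_k$ and $x_j=\min\{t_j\mathbf 1,b\}$ for $j\le k$. For $j<k$ we have $0\le x_{j+1}-x_j\le(t_{j+1}-t_j)\mathbf 1$, with equality on the right in every coordinate $i\ge t_k$. Hence $0\le y_k-x_k\le\ell_k\mathbf 1$, and

$$y_k^i=t_k+\ell_k\ \text{ if } i\ge t_k,\qquad y_k^i\ge i\ \text{ if } i<t_k.$$

By (2.2), $x_{k+1}^i=\min\{t_k+\ell_k+s_k,\,i\}$ for every $i$, which completes the induction. Since $0\le t_k\le d$, some index $i$ satisfies $t_k\le i\le t_k+1$. For this index, $y_k^i-i\ge\ell_k-1$.

(ii) We show by induction that $\Delta_k:=\langle e,x_{k+1}-x_k\rangle\le3\sqrt d$. If $\ell_k<2$, then $\Delta_k\le\ell_k\sqrt d+1\le3\sqrt d$. If $\ell_k\ge2$, then

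$$\Delta_k\le\langle e,y_k-x_k\rangle=\sum_{j<k}\theta_{kj}\Delta_j\le3\sqrt d.$$

Thus $\langle e,x_k\rangle\le3N\sqrt d=d^{3/2}/4$, while $\langle e,b\rangle\ge d^{3/2}/2$. □

We can now prove the main lower bound.

**Theorem 2.1.** *Let $N\ge1$ and $\mu,R,\tau>0$. There is an instance in $\mathcal P_1(\mu,R)$, with $d=12N$, $h=0$ and $f$ polyhedral, on which every inertial run with $\lambda_k\ge\tau/\mu$ satisfies*

$$\min_{k\le N}f(x_k)-f^*\ge\frac{\mu R^2}{1400\,N^{3/2}}.$$

*Proof.* We work with $\mu=10$, $R=\|b\|$ and $x_0=0$. Let

$$F(x)=\tfrac12\langle e,b-x\rangle+J\sum_{i=1}^d(x^i-i)_+,\qquad J=3+\frac{10d}\tau.$$

Then $F\ge0=F(b)$. Let $H$ be the Moreau envelope of $\operatorname{dist}(\cdot,B)$ with parameter $1$. Its gradient is $1$-Lipschitz and is given by

$$\nabla H(y)=\omega:=\frac v{\max\{1,\|v\|\}},\qquad v:=(y-b)_+.$$

Put $\xi_\pm=H\pm\langle e,\cdot\rangle$ and $W_\pm=\exp(\mathrm i\xi_\pm)$. Since $\|\nabla\xi_\pm\|\le2$, the Jacobian $\mathrm iW_\pm\nabla\xi_\pm^{\top}$ is Lipschitz with constant $2\cdot2+1=5$. Lemma 2.1, with $\beta=5\sqrt2$, gives an instance with $f=F$, $L\beta=10$ and

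$$m_y(x)=F(x)+\psi(T(x)),\qquad T(x):=|\langle\omega,x-y\rangle|+|\langle e,x-y\rangle|.$$

We first analyze one step from a point $y\le2b$, with $\lambda\ge\tau/10$. Let $x^+$ minimize

$$-\tfrac12\langle e,x\rangle+\psi(T(x))+\frac1{2\lambda}\|x-y\|^2$$

over $B$. Since $x^+\le b$, we have

$$\langle\omega,y-x^+\rangle\ge\langle\omega,v\rangle=\min\{\|v\|^2,\|v\|\}, \tag{2.3}$$

and this is positive unless $\omega=0$. In either case, the first term of $T$ has gradient $-\omega$ at $x^+$.

Set $\nu=\psi'(T(x^+))\in[0,1)$. The optimality condition provides a normal vector $n$ to $B$ at $x^+$, and a subgradient $\epsilon\in[-1,1]$ of $|\cdot|$ at $\langle e,x^+-y\rangle$, such that

$$x^++\lambda n=y+\lambda\nu\omega+\lambda\phi e,\qquad\phi:=\tfrac12-\nu\epsilon.$$

In particular,

$$x^+=\min\{y+\lambda\nu\omega+\lambda\phi e,\,b\}, \tag{2.4}$$

and $0\le n^i\le d/\lambda+5/2\le J$. Thus $n$ is a subgradient of the penalty term of $F$ at $x^+$, and so $x^+=S_\lambda(y)$.

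We claim that $\phi\ge0$. Suppose that $\phi<0$. Then $\epsilon>0$, so $\langle e,x^+-y\rangle\ge0$. If $y^i>i$, then $(x^+)^i\le i<y^i$. If $y^i\le i$, then $\omega^i=0$, and (2.4) again gives $(x^+)^i<y^i$. Hence $\langle e,x^+-y\rangle<0$, a contradiction.

Since $\omega^i>0$ only when $y^i>i$, relation (2.4) now reduces to

$$x^+=\min\{y+\lambda\phi e,\,b\},\qquad\phi\ge0. \tag{2.5}$$

Moreover, if $\langle e,x^+-y\rangle>0$, then $\epsilon=1$ and $\nu\le\frac12<\psi'(1)$, so that $T(x^+)<1$. In view of (2.3),

$$\langle e,x^+-y\rangle>0\quad\Longrightarrow\quad\langle e,x^+-y\rangle<1\ \text{ and }\ \|(y-b)_+\|<1. \tag{2.6}$$

Now take any inertial run with $\lambda_k\ge\tau/10$. By induction and (2.5), we have $0=x_0\le\dots\le x_k\le b$, hence $x_k\le y_k\le2b$, and (2.2) holds. If $\ell_k\ge2$, then $\|(y_k-b)_+\|\ge1$ by Lemma 2.2(i). Therefore (2.6) gives both hypotheses of Lemma 2.2(ii). It follows that $f(x_k)\ge d^{3/2}/8$ for $k\le N$. Since $\mu R^2\le4d^3$ and $32\cdot12^{3/2}<1400$, the proof is complete. □

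To show that this bound is attained, we need an approximate subgradient inequality. Convexity of $f$ turns the quadratic error in (1.7) into one that grows only linearly.

**Lemma 2.3.** *For an instance of either class, let $p=S_\lambda(y)$, $v=(y-p)/\lambda$ and $r=\lambda\|v\|$. Then, for all $x$,*

$$f(x)\ge f(p)+\langle v,x-p\rangle-\tfrac32\mu r^2-\mu\|x-p\|^2, \tag{2.7}$$

$$f(x)\ge f(p)+\langle v,x-p\rangle-\tfrac52\mu r\max\{r,\|x-p\|\}. \tag{2.8}$$

*Proof.* We have $v\in\partial m_y(p)$. Using (1.7) at $x$ and at $p$, together with $\frac12\|x-y\|^2\le\|x-p\|^2+r^2$, we obtain (2.7). This implies (2.8) when $\|x-p\|\le r$.

Otherwise, apply (2.7) at $p+t(x-p)$ with $0<t\le1$. Convexity gives

$$f(x)\ge f(p)+\langle v,x-p\rangle-\frac{3\mu r^2}{2t}-\mu t\|x-p\|^2.$$

Take $t=r/\|x-p\|$ if $r>0$, and let $t\downarrow0$ if $r=0$. □

The next lemma is a variant of the usual estimate for accelerated inexact proximal methods [15, 16].

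**Lemma 2.4.** *For an instance of either class, let $\Lambda>0$, $K\ge1$, $a_k=2/(k+2)$ and $p_0=z_0=x_0$. For $k<K$, put*

$$\bar y_k=(1-a_k)p_k+a_kz_k,\qquad q_k=\bar y_k-\Lambda v_k,\qquad z_{k+1}=z_k-\frac\Lambda{a_k}v_k,$$

*where $p_{k+1}$ and $v_k$ satisfy*

$$f(x)\ge f(p_{k+1})+\langle v_k,x-q_k\rangle-\frac\Lambda2\|v_k\|^2-\frac{\|x-q_k\|^2}{8K\Lambda}\qquad\forall x. \tag{2.9}$$

*Then $f(p_K)-f^*\le\dfrac{8R^2}{3\Lambda(K+1)^2}$.*

*Proof.* Inequality (2.9) can be rewritten as

$$f(p_{k+1})\le f(x)+\frac1{2\Lambda}\Big(\|x-\bar y_k\|^2-\big(1-\tfrac1{4K}\big)\|x-q_k\|^2\Big).$$

Take $x=(1-a_k)p_k+a_kx^*$, so that $x-\bar y_k=a_k(x^*-z_k)$ and $x-q_k=a_k(x^*-z_{k+1})$. Put $A_0=0$, $A_{k+1}=a_k^{-2}$ and

$$E_k=A_k(f(p_k)-f^*)+\frac1{2\Lambda}\|z_k-x^*\|^2.$$

Convexity and the inequality $(1-a_k)a_k^{-2}\le A_k$ yield $(1-\frac1{4K})E_{k+1}\le E_k$. As $(1-\frac1{4K})^K\ge\frac34$, we get $E_K\le2R^2/(3\Lambda)$. Finally, $A_K=(K+1)^2/4$. □

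**Theorem 2.2.** *On every instance in $\mathcal P_1(\mu,R)$ or $\mathcal P_2(\mu,R)$, the one-step inertial run with $\theta_{k,k-1}=\frac{k-1}{k+2}$ and $\lambda_k=\frac1{5\mu\sqrt N}$ satisfies*

$$f(x_N)-f^*\le\frac{14\,\mu R^2}{N^{3/2}}.$$

*Proof.* In Lemma 2.4, take $K=N$, $\Lambda=1/(5\mu\sqrt N)$, $p_{k+1}=S_\Lambda(\bar y_k)$ and $v_k=(\bar y_k-p_{k+1})/\Lambda$. Then $q_k=p_{k+1}$, and the error term in (2.8) is

$$\frac{\|v_k\|}{2\sqrt N}\max\{\Lambda\|v_k\|,\|x-q_k\|\}\le\frac\Lambda2\|v_k\|^2+\frac{\|x-q_k\|^2}{8N\Lambda}.$$

So (2.9) holds. Also $z_{k+1}=p_k+(p_{k+1}-p_k)/a_k$, which gives $\bar y_k=p_k+\frac{k-1}{k+2}(p_k-p_{k-1})$ for $k\ge1$. Hence $p_k=x_k$, and Lemma 2.4 gives the bound. □

A schedule of $N$ steps fixed in advance has a positive smallest step size. Theorems 2.1 and 2.2 therefore have the following consequence.

**Corollary 2.1.** *With the infimum taken over all positive step sizes and all weights satisfying (1.6),*

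$$\frac{\mu R^2}{1400\,N^{3/2}}\le\inf_{(\lambda_k),(\theta_{kj})}\ \sup_{\mathcal P_1(\mu,R)}\big(f(x_N)-f^*\big)\le\frac{14\,\mu R^2}{N^{3/2}}.$$

The step size in Theorem 2.2 tends to zero as $N$ grows, whereas [1] works with step sizes bounded away from zero and smaller than $1/(L\beta)$. In that range, one-step inertia cannot improve on the order $1/N$. In the example below, motion along a cylinder makes the iterates wind around it, and the winding slows the motion.

**Theorem 2.3.** *There is an absolute constant $\kappa_0>0$ with the following property. For $N\ge1$, $\mu,R>0$ and $\tau\in(0,1]$, there is an instance in $\mathcal P_1(\mu,R)$, with $d=3$ and $h=0$, on which every one-step inertial run with $\tau\le\lambda_k\mu\le2$ satisfies*

$$\min_{k\le N}f(x_k)-f^*\ge\kappa_0\tau^2\,\frac{\mu R^2}N.$$

*Proof.* Write $x=(u,z)\in\mathbb R\times\mathbb C$. Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. The map

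$$W(u,z)=\chi(|z|)\exp\big(\mathrm i(u-\arg z-\log|z|)\big),$$

extended by $0$ at $z=0$, is smooth and has bounded second derivatives. So its Jacobian is $\beta$-Lipschitz for an absolute constant $\beta\ge2$. We work with $\mu=\sqrt2\beta$ and $R=N$. The step sizes then lie in $[\rho,1]$, where $\rho=\tau/\mu$. Put

$$\bar\alpha=\frac\rho{560},\qquad\sigma=\frac{\bar\alpha^2}{80},\qquad\Gamma=\frac{28}\rho,\qquad\text{so that}\quad\Gamma\bar\alpha=\frac1{20}.$$

Apply Lemma 2.1 to $W$ and

$$F(u,z)=\sigma|u-N|+\frac4\rho(|z|-1)_+,$$

with $x_0=(0,1)$ and $x^*=(N,1)$.

We first analyze one step from $y=(u',\zeta)$, where $u'\le N/20$ and $1\le|\zeta|\le\sqrt5$, with $\lambda\in[\rho,1]$. Here $m_y=F+\psi(T)$, where

$$T(u,z)=u-u'-\langle a,z-\zeta\rangle,\qquad a=(1+\mathrm i)\zeta/|\zeta|^2,\qquad|a|^2\le2.$$

Let $x^+=(u^+,z^+)$ minimize $-\sigma u+\psi(T(x))+\frac1{2\lambda}\|x-y\|^2$ subject to $|z|\le1$. Let $P$ be the projection onto the unit disc, and put

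$$\nu=\psi'(T(x^+)),\qquad p=\lambda\nu,\qquad D=u^+-u',\qquad\epsilon=1-1/|\zeta|.$$

The optimality conditions and the identity $\langle a,P(\zeta)-\zeta\rangle=-\epsilon$ give

$$D=\lambda\sigma-p,\qquad z^+=P(\zeta+pa),\qquad T(x^+)=D+\epsilon-\langle a,P(\zeta+pa)-P(\zeta)\rangle.$$

If $p\le0$, then $D>0$, and monotonicity of $P$ gives $T(x^+)>0$, a contradiction. Thus $0<p<1$ and $D<\sigma$. In particular, $u^+<N$. The multiplier of the constraint has norm $(|\zeta+pa|-1)/\lambda\le4/\rho$. Consequently $x^+=S_\lambda(y)$.

Nonexpansiveness of $P$ gives $T(x^+)\ge D+\epsilon-2p$. If $D>0$, then $\nu<\sigma\le\frac12$, so $T(x^+)=\nu/\sqrt{1-\nu^2}\le2\nu$. As $p\le\nu\le p/\rho$, we obtain

$$D>0\quad\Longrightarrow\quad D+\epsilon\le4\nu\le\min\{4\sigma,\,4p/\rho\}. \tag{2.10}$$

Furthermore, $\zeta+pa=\zeta(|\zeta|^2+p+\mathrm ip)/|\zeta|^2$. Hence

$$z^+=\frac\zeta{|\zeta|}\exp(\mathrm i\gamma),\qquad\gamma=\arctan\frac p{|\zeta|^2+p}\in\Big[\frac p7,\frac\pi4\Big]. \tag{2.11}$$

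Now write $x_k=(u_k,z_k)$ and $x_{-1}=x_0$. We claim that, for $0\le k\le N$,

$$z_k=z_{k-1}\exp(\mathrm i\alpha_k)\ \text{ with }\ 0\le\alpha_k\le\frac\pi2,\qquad u_k-u_{k-1}\le\Gamma\min\{\alpha_k,\bar\alpha\}. \tag{2.12}$$

This is clear for $k=0$. Assume it up to some $k<N$. Let $\theta\in[0,1]$ be the weight used at step $k$, and put $\alpha=\alpha_k$ and $\hat\alpha=\min\{\alpha,\bar\alpha\}$. Then $y_k=(u',\zeta)$, with $u'\le(k+1)/20$ and

$$\zeta=z_k\big(1+\theta(1-\cos\alpha)+\mathrm i\theta\sin\alpha\big).$$

The one-step analysis therefore applies, and

$$\epsilon\ge\tfrac12\theta(1-\cos\alpha)\ge\tfrac15\theta\hat\alpha^2. \tag{2.13}$$

The argument of $\zeta/z_k$ lies in $[0,\pi/4]$. By concavity of $\arctan$, it is at least $\theta A(\alpha)$, where

$$A(\alpha)=\arctan\frac{\sin\alpha}{2-\cos\alpha},\qquad A'(\alpha)=\frac{2\cos\alpha-1}{5-4\cos\alpha}\ge1-3\alpha^2.$$

The function $A$ increases on $[0,\pi/3]$ and is at least $\arctan\frac12>\bar\alpha$ on $[\pi/3,\pi/2]$. Thus $A(\alpha)\ge\hat\alpha-\hat\alpha^3$. With (2.11), this gives $0\le\alpha_{k+1}\le\pi/2$ and

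$$\alpha_{k+1}\ge\theta\hat\alpha-\theta\hat\alpha^3+\frac p7,\qquad u_{k+1}-u_k\le\Gamma\theta\hat\alpha+D.$$

If $D\le0$, then $p/7\ge\rho\sigma/7=\bar\alpha^3$. So $\alpha_{k+1}\ge\theta\hat\alpha$, and (2.12) follows for $k+1$.

If $D>0$, then (2.10) and (2.13) give

$$\frac p7\ge\frac{D+\epsilon}\Gamma\ge\frac D\Gamma+4\bar\alpha\theta\hat\alpha^2,$$

so that $\Gamma\alpha_{k+1}\ge\Gamma\theta\hat\alpha+D\ge u_{k+1}-u_k$. They also give $(\theta\hat\alpha)^2\le5\epsilon\le20\sigma=\bar\alpha^2/4$, so that $u_{k+1}-u_k\le\Gamma\bar\alpha/2+\sigma\le\Gamma\bar\alpha$. This proves (2.12).

It follows that $u_k\le N/20$ and $f(x_k)-f^*\ge\frac{19}{20}\sigma N$ for $k\le N$. Since $R=N$, and $\mu$ and $\sigma/\tau^2$ are absolute constants, the theorem is proved. □

**Remark 2.1.** In the last example, the level set $\{f\le f(x_0)\}$ lies within distance $2R$ of the solution set. On such instances the order $1/N$ is already reached without inertia. Indeed, for $\lambda\le1/\mu$, (1.7) gives $f(S_\lambda(y))\le\min_x\{f(x)+\lambda^{-1}\|x-y\|^2\}$, and the standard argument of [17] yields an error $O(R^2/(\lambda N))$.

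**Remark 2.2.** One may also keep the linearization at $x_k$, as in the heavy-ball method:

$$x_{k+1}=\arg\min_x\Big(m_{x_k}(x)+\frac1{2\lambda_k}\|x-y_k\|^2\Big).$$

Under (1.6), this variant cannot improve on the order $1/N$ for any step sizes. Apply Lemma 2.1 with $d=1$, $F(x)=\frac12|x-2N|$, $W(x)=\exp(\mathrm ix)$ and $x_0=0$, so that $\mu=\sqrt2$ and $R=2N$. Optimality gives

$$x_{k+1}-y_k\le\lambda_k\big(\tfrac12-\psi'(x_{k+1}-x_k)\big).$$

So either $x_{k+1}-x_k<1$ or $x_{k+1}<y_k$. By induction every displacement is at most $1$. Hence $f(x_k)-f^*\ge N/2\ge\mu R^2/(12N)$ for $k\le N$.

We close this section by showing that (1.6) cannot be dropped from Theorem 2.1. An exponent of $2$ is to be expected from double-loop proximal schemes; see [15, 18], and [19] for a randomized way of removing their logarithmic factors. The point here is that it can be reached within (1.5).

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. For each $N\ge16$, there are real weights $\theta_{kj}$ and values $\lambda_k\mu\in(0,1)$, depending only on $N$, for which (1.5) satisfies*

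$$\min_{k\le N}f(x_k)-f^*\le C\mu R^2\,\frac{(\log\log N)^2}{N^2}$$

*on every instance in $\mathcal P_1(\mu,R)$ or $\mathcal P_2(\mu,R)$.*

*Proof.* Let $\tau_0=10^{-8}$, $\tau_{t+1}=\tau_t^{3/2}$, $\Lambda_t=\tau_t/\mu$ and $\Lambda=\Lambda_0$. Let $n$ be the first index with $\tau_n\le1/(20\sqrt N)$, and put $K=\lfloor N/(n+1)\rfloor\ge1$. Note that $n+1=O(\log\log N)$.

Given a point $\bar y$, set $Y_0=\bar y$ and, for $t=0,\dots,n$,

$$P_t=S_{\Lambda_t}(Y_t),\qquad V_t=(Y_t-P_t)/\Lambda_t,\qquad Y_{t+1}=P_t+\Lambda_{t+1}V_t.$$

For $t<n$, put $D_t=V_{t+1}-V_t$, so that $P_{t+1}-P_t=-\Lambda_{t+1}D_t$. Add (2.7) for $(P_t,V_t)$ at $x=P_{t+1}$ to (2.7) for $(P_{t+1},V_{t+1})$ at $x=P_t$. Using $\|V_{t+1}\|^2\le2\|V_t\|^2+2\|D_t\|^2$, we find

$$\tau_{t+1}(1-5\tau_{t+1})\|D_t\|^2\le\big(\tfrac32\tau_t^2+3\tau_{t+1}^2\big)\|V_t\|^2.$$

Hence $\|D_t\|\le2\tau_t^{1/4}\|V_t\|\le2\cdot10^{-2-t}\|V_t\|$. The factors $2\cdot10^{-2-t}$ sum to $1/45$, so $\sum_t\|D_t\|\le\frac1{45}\exp(\frac1{45})\|V_0\|\le\frac1{40}\|V_0\|$. It follows that $\sum_t\|D_t\|\le\frac1{39}\|V_n\|$.

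Put $p=P_n$, $v=V_n$ and $q=\bar y-\Lambda v=P_0+\Lambda(V_0-v)$. Then

$$\|p-q\|\le2\Lambda\sum_t\|D_t\|\le\frac\Lambda8\|v\|.$$

Since $\frac52\tau_n\le1/(8\sqrt N)$, inequality (2.8) for $(P_n,V_n)$ yields

$$\begin{aligned}f(x)&\ge f(p)+\langle v,x-q\rangle-\frac\Lambda8\|v\|^2-\frac{\|v\|}{8\sqrt N}\big(\Lambda\|v\|+\|x-q\|\big)\\&\ge f(p)+\langle v,x-q\rangle-\frac\Lambda2\|v\|^2-\frac{\|x-q\|^2}{64N\Lambda}.\end{aligned}$$

Applied to $\bar y=\bar y_k$, this procedure thus supplies a pair $(p_{k+1},v_k)$ satisfying (2.9). By Lemma 2.4, after $K(n+1)\le N$ P-L steps,

$$f(p_K)-f^*\le\frac{8\mu R^2(n+1)^2}{3\tau_0N^2}.$$

The input of each P-L step after the first is an affine combination of earlier inputs and outputs, with coefficients depending only on $N$. By induction it is such a combination of $x_0$ and the earlier outputs. The method therefore has the form (1.5). □

## 3. Inertial P-L Method for Problem (1.2)

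We now turn to the class $\mathcal P_2(\mu,R)$, for which Theorem 2.2 already provides the upper bound. A *deterministic rule* selects each weight and each step size as a function of $g$, $h$, $f$, $x_0$, and the values of $c$ and $\nabla c$ at the points $y_j$ generated so far. This allows fixed schedules, restart tests on the objective, and backtracking on $\lambda_k$ at a given $y_k$.

The instance below depends on the rule. It is built by the resisting oracle technique of Nemirovski and Yudin [20].

**Theorem 3.1.** *Let $N\ge1$ and $\mu,R>0$. For every deterministic rule satisfying (1.6) and $0<\lambda_k\le2/\mu$, there is an instance in $\mathcal P_2(\mu,R)$, with $d=12N$, on which*

$$\min_{k\le N}f(x_k)-f^*\ge\frac{\mu R^2}{2200\,N^{3/2}}.$$

*Proof.* We keep the notation of Lemma 2.2 and work with $\mu=32$, $R=\|b\|$ and $x_0=0$. Let $h$ be the identity on $\mathbb R$, and let

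$$g(x)=\langle e,b-x\rangle+\delta_B(x),$$

where $\delta_B$ is the indicator function of $B$. We shall construct $c:\mathbb R^d\to\mathbb R$ vanishing on $B$. Then $f=g$, $f^*=0$ and

$$S_\lambda(y)=\min\{y+\lambda(e+\nabla c(y)),\,b\}.$$

Run the rule for $N$ steps with the following answers. Call $k$ *marked* if $\ell_k=y_k^d-x_k^d\ge2$. At $y_k$, return the value $0$. Return the gradient $-e$ if $k$ is marked, and the gradient $0$ otherwise.

Then (2.2) holds, with $s_k=0$ for marked $k$ and $s_k=\lambda_k/\sqrt d$ otherwise. Since $\langle e,x_{k+1}-y_k\rangle\le s_k\sqrt d$ and $\lambda_k\le1$, Lemma 2.2(ii) gives

$$g(x_k)\ge d^{3/2}/4\qquad\text{for all } k\le N. \tag{3.1}$$

It remains to find a function $c$ that gives these answers. By (3.1), $x_k\ne b$, so $t_k<d$. Therefore $x_{j+1}^d\ge y_j^d$ for all $j<N$, and

$$\|y_k-y_j\|\ge y_k^d-y_j^d\ge\ell_k\qquad\text{for } j<k<N. \tag{3.2}$$

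A marked point $y_k$ is thus at distance at least $2$ from every earlier $y_j$. By Lemma 2.2(i), it is at distance at least $1$ from $B$.

A marked point $y_j$ is also at distance at least $\frac12$ from every later $y_k$. Otherwise (3.2) gives $\ell_k<\frac12$, so $y_k\le b+\frac12\mathbf 1$. Then $y_j^i<i+1$ for all $i$, contrary to Lemma 2.2(i).

Now let $\eta(x)=(1-4\|x\|^2)_+^2$ and $\varphi(x)=-\langle e,x\rangle\eta(x)$. The function $\varphi$ is $C^1$, with $\varphi(0)=0$ and $\nabla\varphi(0)=-e$. Both $\varphi$ and $\nabla\varphi$ vanish for $\|x\|\ge\frac12$. For $\|x\|<\frac12$ we have $\|\nabla\eta\|\le8$ and $\|\nabla^2\eta\|\le32$, so $\|\nabla^2\varphi\|\le32$. Define

$$c(x)=\sum_{k\ \mathrm{marked}}\varphi(x-y_k).$$

The supports of the terms are pairwise disjoint and do not meet $B$. Hence $\nabla c$ is $32$-Lipschitz and $c=0$ on $B$. The separation proved above shows that $c$ reproduces all the answers, so the rule generates the same run on this instance.

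Finally, $\mu R^2\le\frac{64}5d^3$ and $\frac{256}5\cdot12^{3/2}<2200$, so (3.1) gives the result. □

**Remark 3.1.** The same example applies to ordinary DC programs. Write $f=\tilde g-\tilde h$, where $\tilde g=g+16\|\cdot\|^2$ and $\tilde h=c+16\|\cdot\|^2$. Both functions are convex, and $\nabla\tilde h$ is $64$-Lipschitz. The proximal linearized step of [3] for this decomposition, with parameter $\tilde\lambda\in(0,+\infty]$, equals $S_\lambda$ with $1/\lambda=32+1/\tilde\lambda$. For deterministic rules satisfying (1.6), a lower bound of order $N^{-3/2}$ therefore holds with no restriction on $\tilde\lambda$. The value $\tilde\lambda=+\infty$ corresponds to DCA with linearization at the extrapolated point.

**Remark 3.2.** In Theorem 3.1, scheme (1.5) is the extrapolated projected gradient method for minimizing $\langle e,b-x\rangle-c(x)$ over $B$. This function has a globally Lipschitz gradient and is affine on a neighborhood of $B$. So convexity of the smooth term on the feasible set is not enough for the $O(N^{-2})$ guarantee of FISTA [9], and no deterministic rule covered by the theorem restores it.

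We end with three questions that our arguments leave open. We do not know whether Theorem 2.3 extends to multi-step inertia, nor the optimal dependence of its bound on $\tau$. We also do not know whether the instance in Theorem 3.1 can be made independent of the rule. Finally, one may linearize at one extrapolated point and center the proximal term at another. Theorem 2.1 and Remark 2.2 treat two extreme cases, and it would be of interest to decide whether an intermediate choice can improve on the exponent $3/2$.
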